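# Sparse Representation Classification under Label Noise: A Nowhere Monotone Learning Curve for Orthogonal Matching Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shen, Chen and Priebe [2] argued that the sparse representation classifier (SRC) works equally well with $\ell_1$ minimization, orthogonal matching pursuit (OMP) and marginal regression. Their analysis assumes zero Bayes error. We ask whether the three methods stay interchangeable when some labels are wrong. We consider $n$ observations on two $d$-dimensional subspaces, with $n$ superpolynomial in $d$ and each label flipped with probability $p$. As $d\to\infty$, we prove that $\ell_1$ minimization and marginal regression attain the Bayes error. We then find the exact limiting error of OMP, which is determined by a biased Bernoulli convolution with ratio $\lim n^{-2/d}$. OMP is Bayes optimal if and only if $\log n=o(d)$, and it collapses to the nearest-neighbor rule exactly at $n=2^{d/2+o(d)}$. On an interval below this threshold, its limiting learning curve is continuous but monotone on no subinterval. This holds for every $0<p<1/2$.

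*Keywords:* sparse representation classification, orthogonal matching pursuit, class dominance, label noise, Bernoulli convolution, learning curve

## 1. Introduction

The sparse representation classifier of Wright et al. [1] writes a testing observation as a combination of a few training observations, and chooses the class whose share of that combination fits best. The combination was originally computed by $\ell_1$ minimization. Shen, Chen and Priebe [2] pointed out that the correct class usually needs only to *dominate* the regression vector. On this basis they proposed OMP and marginal regression as faster substitutes.

Theoretical support for the substitution comes from perfectly separated classes. The consistency results of [2], and of its later version [3], concern models with zero Bayes error. You and Vidal [4] and Robinson, Vidal and You [5] give conditions under which $\ell_1$ minimization and OMP select only observations from the correct subspace. For random data on subspaces of small affinity, such guarantees are known for $\ell_1$ minimization [6], OMP [7] and correlation thresholding [8]. However, selecting from the correct subspace does not settle the classification when some selected observations are mislabeled. The outcome then depends on how the method distributes weight among them.

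The closest analysis with noisy labels that we know concerns a different classifier. Belkin, Hsu and Mitra [9] show that simplicial interpolation is nearly Bayes optimal in high dimension, because barycentric weights are spread out. In contrast, the nearest-neighbor rule puts all weight on one label and can nearly double the Bayes error [10].

This leads to two questions. Do the three subset regression methods still have the same error under label noise? If they do not, how does the difference depend on the sample size? We answer both in the random subspace model of [6], for all superpolynomial sample sizes. All three methods select only from the correct subspace, so the criterion used in [4]–[8] cannot tell them apart. Nevertheless, $\ell_1$ minimization and marginal regression average the noise away, while the error of OMP rises from the Bayes error to the nearest-neighbor error as the sample grows. On the way it changes direction infinitely often.

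It is known that more data can increase the risk [11], and that distributions can be designed to produce prescribed patterns of descent [12]. Here the data are uniform on spheres and the noise is independent, so the oscillation comes from the algorithm. To our knowledge, neither the limiting error of OMP under label noise nor a nowhere monotone limiting learning curve of this kind has been obtained before.

Section 2 reviews SRC and the three methods. Section 3 contains the results: subsection 3.1 expresses class dominance as a weighted vote, subsection 3.2 gives the limiting errors, and subsection 3.3 describes the learning curve. Section 4 has examples, Section 5 concludes, and Section 6 collects the proofs.

## 2. Sparse Representation Review

### 2.1. The SRC Algorithm

We use the notation of [2], with two classes. A prime denotes transpose, and $\|\cdot\|$ is the Euclidean norm.

> **Algorithm 1** Sparse representation classification
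>
> **Input:** A matrix $\mathcal X\in\mathbb R^{m\times n}$ with unit columns $x_i$ and labels $y_i\in\{1,2\}$, and a unit testing vector $x$.
>
> 1. Compute $\beta\in\mathbb R^n$ from $\mathcal X$ and $x$ by subset regression.
> 2. Obtain $\beta_{[k]}$ from $\beta$ by zeroing the entries with $y_i\ne k$. Set $g(x)=\arg\min_k\|x-\mathcal X\beta_{[k]}\|$, with any fixed rule for ties.
>
> **Output:** The label $g(x)$.

### 2.2. $\ell_1$ Minimization, OMP, and Marginal Regression

As in the experiments of [2], the residual tolerance is set to zero.

- *$\ell_1$ minimization* minimizes $\|\beta\|_1$ subject to $\mathcal X\beta=x$.
- *OMP* starts from $r_0=x$. At step $t\le s$ it selects the column maximizing $|x_i'r_{t-1}|$, regresses $x$ on all selected columns by least squares, and calls the residual $r_t$.
- *Marginal regression* regresses $x$ by least squares on the $s$ columns with the largest $|x_i'x|$.

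None of these methods looks at the labels. Each leaves a residual orthogonal to the selected columns. By the *nearest-neighbor rule* we mean the rule that returns the label of the column maximizing $|x_i'x|$.

## 3. Main Results

### 3.1. Class Dominance as a Weighted Vote

Following [2], class 1 *dominates* $\beta$ if $\|\mathcal X\beta_{[1]}\|>\|\mathcal X\beta_{[2]}\|$, and likewise for class 2.

**Definition.** *The voting weight of the $i$th training observation is $w_i=\beta_i\,x_i'x$.*

The weights may be negative. The next lemma rearranges the calculations behind Theorems 1 and 2 of [2].

**Lemma 1.** *For each of the three methods, $\sum_iw_i=1-\|x-\mathcal X\beta\|^2$, and*
$$\|x-\mathcal X\beta_{[2]}\|^2-\|x-\mathcal X\beta_{[1]}\|^2=\|\mathcal X\beta_{[1]}\|^2-\|\mathcal X\beta_{[2]}\|^2=\sum_{y_i=1}w_i-\sum_{y_i=2}w_i .$$

Thus SRC resists label noise when its weights are spread out. For $\ell_1$ minimization, the spread obeys an exact identity that needs no randomness in the training data.

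**Theorem 1.** *Let $\pm x_1,\dots,\pm x_N$ be distinct unit vectors in $\mathbb R^d$ whose convex hull is a $d$-dimensional simplicial polytope. If $x$ is uniform on the unit sphere, then $\ell_1$ minimization satisfies*
$$E\|w\|^2=\frac{2+E\|\beta\|^2}{d+2}.$$

When the training data fill the sphere we have $w\approx\beta$, and the identity gives $2/(d+1)$. This is the variance factor of simplicial interpolation in dimension $d-1$ found in [9].

### 3.2. Classification Error under Label Noise

For each $d$, let $S_1,S_2\subset\mathbb R^m$ be $d$-dimensional subspaces, where $m$ is arbitrary. We assume that their principal angles satisfy
$$\frac1d\sum_{j=1}^d\cos^2\theta_j\le\alpha^2\quad\text{for a constant }0\le\alpha<1. \tag{1}$$
This allows the subspaces to share a fixed fraction of their dimensions.

A latent class $Z\in\{1,2\}$ is drawn with fixed positive probabilities $\pi_1,\pi_2$. Given $Z$, the observation $X$ is uniform on the unit sphere of $S_Z$. Independently of $(X,Z)$, the label is flipped with a fixed probability $p\in(0,1/2)$, so that $Y=Z$ with probability $q=1-p$. The training triples $(X_i,Y_i,Z_i)$ are independent copies of $(X,Y,Z)$, and the latent classes are not observed.

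Since $X$ determines $Z$ almost surely, the Bayes error is $L^*=p$. The SRC error given the training data is
$$L=P(g(X)\ne Y\mid\text{data})=p+(1-2p)\,P(g(X)\ne Z\mid\text{data}). \tag{2}$$
All limits are taken as $d\to\infty$, with $n=n(d)$ and $s=s(d)$ satisfying
$$\frac{\log n}{\log d}\to\infty,\qquad s\to\infty,\qquad s\le d. \tag{3}$$
There is no upper bound on $n$.

**Theorem 2.** *Under (1) and (3), SRC by $\ell_1$ minimization satisfies $L\to p$ in probability. The same holds for marginal regression if $\limsup s/d<1$.*

To describe OMP, let $\xi_0,\xi_1,\dots$ be independent signs with $P(\xi_t=-1)=p$, and put
$$F_p(\lambda)=P\Big(\sum_{t\ge0}\xi_t\lambda^t<0\Big)\quad(0\le\lambda<1),\qquad F_p(1)=0.$$
The law of this series is a *biased Bernoulli convolution*; see [13] for background.

**Theorem 3.** *Under (1) and (3), suppose that $n^{-2/d}\to\lambda\in[0,1]$. Then SRC by OMP satisfies*
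$$L\to p+(1-2p)F_p(\lambda)\quad\text{in probability.}$$

The limit does not depend on $s$. It applies even at $s=d$, where OMP and $\ell_1$ minimization both represent $x$ exactly by $d$ observations from the correct subspace.

The reason is that the $t$th observation selected by OMP receives weight close to $(1-\lambda)\lambda^{t-1}$. Geometric decay of this kind is familiar from greedy encoding of sparse regression codes [14], where each step uses a fresh codebook and coefficients are not refitted. OMP reuses one sample and refits at every step. Our proof controls both effects through all $d$ steps.

### 3.3. The Learning Curve of OMP

Larger samples correspond to smaller $\lambda$.

**Theorem 4.** *Let $0<p<1/2$.*

*(a) The function $F_p$ is continuous on $[0,1]$. It equals $p$ on $[0,1/2]$, and $0<F_p<p$ on $(1/2,1)$.*

*(b) There is $\lambda_p>1/2$ such that $F_p$ is monotone on no open subinterval of $(1/2,\lambda_p)$. If $p<1/(B+1)$ for an integer $B\ge2$, one may take $\lambda_p$ to be the positive root of $\lambda^B+\lambda=1$. In particular, one may take $\lambda_p\to1$ as $p\to0$.*

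The local irregularity of a single Bernoulli convolution has been studied extensively [13]. Part (b) instead concerns the dependence on the ratio $\lambda$.

**Corollary 1.** *Under (1) and (3), SRC by OMP satisfies $L\to L^*$ in probability if and only if $\log n=o(d)$. It agrees with the nearest-neighbor rule with probability tending to one if and only if $\liminf n^{1/d}\ge\sqrt2$, and then $L\to2p(1-p)$ in probability.*

**Corollary 2.** *Assume (1), $s\to\infty$ and $s\le d$. For every $k$ there are constants $\varepsilon>0$ and $1<c_0<\dots<c_k<\sqrt2$ with the following property. With probability tending to one, the errors of SRC by OMP trained on the first $\lceil c_0^d\rceil,\dots,\lceil c_k^d\rceil$ observations alternately rise and fall, each time by at least $\varepsilon$.*

## 4. Examples

The following examples are consequences of the theorems and their proofs. They involve no simulation.

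### 4.1. Ten Percent Label Noise

Let $p=0.1$ and $n=\lceil c^d\rceil$ with $c>1$. The errors of $\ell_1$ minimization and marginal regression tend to $0.10$ for every $c$. The limiting error of OMP approaches $0.10$ as $c\downarrow1$, and equals $0.18$ for $c\ge\sqrt2$. Since $0.81^8+0.81<1$, it is nowhere monotone for $10/9<c<\sqrt2$.

The proof of Theorem 4 also locates rises and falls. The equation $(1-\lambda)(1+\lambda^2)=1/2$ has a root at $c\approx1.242$, and the limiting error rises across arbitrarily short intervals around that value. The equation $\lambda-\lambda^5=1/2$ has a root at $c\approx1.348$, and there it falls.

### 4.2. Rare Label Noise

Suppose $\lambda^k<1/2<\lambda^{k-1}$. The first $k$ geometric weights sum to more than $1/2$, while any $k-1$ of them sum to at most $1-\lambda^{k-1}<1/2$. Choose $T$ with $1-\lambda^{k-1}+\lambda^T<1/2$. A wrong vote then requires $k$ flips among the first $T$ labels, so
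$$p^k\le F_p(\lambda)\le\binom Tkp^k .$$
For small $p$, the excess error therefore has the same order as that of a majority vote among $2k-1$ labels, however many observations OMP selects.

## 5. Conclusion

Three methods that all select from the correct subspace can have different errors once labels are noisy. In our model, $\ell_1$ minimization and marginal regression spread their votes and attain the Bayes error. OMP discounts its votes geometrically, at a rate set by the sample size. This produces both the threshold $2^{d/2}$ and the nowhere monotone learning curve.

The results concern two classes, uniform data and superpolynomial sample sizes, and they do not cover $\ell_1$ minimization with a positive tolerance. We also do not know the largest possible $\lambda_p$.

## 6. Proofs

### 6.1. Lemma 1

*Proof.* Write $x=u_1+u_2+r$ with $u_k=\mathcal X\beta_{[k]}$. The residual $r$ is orthogonal to $u_1$ and $u_2$. Hence
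$$\|x-u_2\|^2-\|x-u_1\|^2=\|u_1\|^2-\|u_2\|^2=x'(u_1-u_2).$$
Finally, $x'u_k=\sum_{y_i=k}w_i$ and $x'(u_1+u_2)=1-\|r\|^2$. □

### 6.2. Theorem 1

We use Gaussian integration by parts, as in the computation of the degrees of freedom of the Lasso [15], but apply it to a second moment.

*Proof.* Let $x\in\mathbb R^d$ lie in the cone over a facet of the polytope, and let $u'z=1$ be the equation of that facet. Every representation of $x$ satisfies
$$\|\beta\|_1\ge\sum_i\beta_i\,u'x_i=u'x. \tag{4}$$
Equality holds exactly for nonnegative combinations of the $d$ vertices of the facet. Thus the minimizer $\beta(x)$ is unique and is linear on each closed cone. It follows that $\beta$ is Lipschitz and positively homogeneous.

If $\beta_i(x)\ne0$, then $x+tx_i$ stays in the same cone for small $|t|$, and $\beta_i(x+tx_i)=\beta_i(x)+t$. So the derivative of $\beta_i^2$ in the direction $x_i$ is $2\beta_i$. This also holds where $\beta_i=0$, since $\beta_i$ is Lipschitz.

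Let $G$ be a standard Gaussian vector. Integrating the function $\beta_i(x)^2\,x_i'x$ by parts along $x_i$ gives
$$E\,w_i(G)^2=2E\,w_i(G)+E\,\beta_i(G)^2 .$$
Since $\sum_iw_i(G)=\|G\|^2$, summation yields $E\|w(G)\|^2=2d+E\|\beta(G)\|^2$. The maps $w$ and $\beta$ are homogeneous of degrees two and one. The claim follows from the independence of $\|G\|$ and $G/\|G\|$, together with $E\|G\|^2=d$ and $E\|G\|^4=d(d+2)$. □

### 6.3. Reduction to One Subspace

We write *w.h.p.* for "with probability tending to one". Condition on all latent classes, and assume by symmetry that $Z=1$. We may assume that the number $N$ of indices with $Z_i=1$ is at least $\pi_1n/2$. All estimates below are uniform in such $N$. Identify $S_1$ with $\mathbb R^d$. The *restricted run* of a method uses only these $N$ observations.

Let $\Psi(\rho)$ be the probability that one coordinate of a uniform unit vector in $\mathbb R^d$ exceeds $\rho$ in absolute value. With $a=(d-1)/2\ge1$ and $z=1-\rho^2$, the beta distribution gives
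$$\Psi(\rho)=\frac{z^a}{\mathrm{Beta}(a,1/2)}\int_0^1u^{a-1}(1-zu)^{-1/2}\,du .$$
The integral lies between $1/a$ and $\mathrm{Beta}(a,1/2)$, and the latter is at most 2. Therefore
$$d^{-1}(1-\rho^2)^{(d-1)/2}\le\Psi(\rho)\le(1-\rho^2)^{(d-1)/2}. \tag{5}$$

Define $\rho_-<\rho_+$ by
$$\Psi(\rho_-)=\frac{d^2\log n}{n},\qquad\Psi(\rho_+)=\frac1{d^2n},$$
and put $\zeta_\pm=-\log(1-\rho_\pm^2)$. By (3) and (5), $\zeta_\pm\sim(2/d)\log n$. Concavity of $1-e^{-\zeta}$ gives $\rho_+^2/\rho_-^2\le\zeta_+/\zeta_-$. Hence
$$\rho_+/\rho_-\to1,\qquad d\rho_-^2\to\infty,\qquad\text{and}\quad1-\rho_\pm^2\to\lambda\ \text{ if }n^{-2/d}\to\lambda. \tag{6}$$

Let $Q$ be the convex hull of the $N$ observations and their negatives. It is almost surely simplicial. The next lemma follows the comparison strategy of [6], [7].

**Lemma 2.** *W.h.p., $Q$ contains the ball of radius $\rho_-$ about the origin, and each method returns the same vector $\beta$ as its restricted run.*

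*Proof.* If the ball is not contained in $Q$, some facet hyperplane has distance less than $\rho_-$ from the origin. This hyperplane is determined by $d$ signed observations. The other $N-d$ observations must then avoid two opposite caps of total measure at least $\Psi(\rho_-)$. This has probability at most
$$(2N)^d\exp\{-(N-d)\Psi(\rho_-)\}\to0 .$$
So w.h.p. every unit vector $v\in S_1$ satisfies
$$\max_{Z_i=1}|x_i'v|\ge\rho_- . \tag{7}$$

Next let $v$ be uniform on the sphere of $S_1$ and independent of the observations with $Z_j=2$. The length of its projection on $S_2$ is a 1-Lipschitz function of $v$, with mean at most $\alpha$ by (1). By concentration on the sphere, this length exceeds $\bar\alpha=(1+\alpha)/2$ with probability exponentially small in $d$. Also $\bar\alpha\rho_+<\rho_-$ for large $d$. Thus
$$P\Big(\max_{Z_j=2}|x_j'v|\ge\rho_-\Big)\le n\Psi(\rho_+)+o(d^{-2})=O(d^{-2}). \tag{8}$$

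For OMP, each of the first $d$ residuals $r_0,\dots,r_{d-1}$ of the restricted run is almost surely nonzero. Its direction is uniform by rotation invariance. By (7), (8) and a union bound, the full and restricted runs make the same selections.

For marginal regression, apply (8) to $v=x$. The number of indices with $Z_i=1$ and $|x_i'x|>\rho_-$ is binomial with mean of order $d^2\log n$, so it exceeds $s$ w.h.p.

For $\ell_1$ minimization, let $u'z=1$ be the almost surely unique facet of $Q$ met by the ray through $x$. The direction of $u$ is uniform, and $\|u\|\le1/\rho_-$ w.h.p. By (8), w.h.p. $|u'x_j|<1$ whenever $Z_j=2$. Then (4) applies to the full training set and has the same unique case of equality. □

From now on $w$ denotes the weights of the restricted run. Let $\chi_i=1$ if $Y_i=Z_i$ and $\chi_i=-1$ otherwise. These signs are independent of all the vectors. Put $V=\sum_i\chi_iw_i$. By Lemmas 1 and 2, outside an event of vanishing probability, SRC returns $Z$ if $V>0$ and the other class if $V<0$. Chebyshev's inequality gives
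$$P(V\le0\mid w)\le\frac{4pq}{(q-p)^2}\cdot\frac{\|w\|^2}{(\sum_iw_i)^2}.$$
In view of (2),
$$\|w\|\Big/\sum_iw_i\to0\ \text{ in probability}\quad\Longrightarrow\quad L\to p\ \text{ in probability.} \tag{9}$$

### 6.4. Theorem 2

*Proof.* For $\ell_1$ minimization, $\sum_iw_i=1$. When $Q$ contains the ball of radius $\rho_-$, every unit $x\in S_1$ has $\|\beta\|\le\|\beta\|_1\le1/\rho_-$. Given such training data, Theorem 1 and (6) yield
$$E\|w\|^2\le\frac{2+\rho_-^{-2}}{d+2}\to0,$$
and (9) applies.

For marginal regression, changing the sign of a column does not change its weight. So we may write the selected columns as $\rho_ix+\sigma_i\omega_i$, where $\rho_i>0$, $\sigma_i=\sqrt{1-\rho_i^2}$, and the $\omega_i$ are independent uniform unit vectors in $x^\perp$. Put $\Omega=[\omega_1,\dots,\omega_s]$ and $D=\mathrm{diag}(\sigma_i/\rho_i)$. In terms of $w_i=\beta_i\rho_i$, the least squares objective is
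$$\Big(1-\sum_iw_i\Big)^2+\|\Omega Dw\|^2 .$$
Replacing the minimizer by the constant vector with the same sum cannot decrease the objective. Writing $\mathrm{cond}$ for the ratio of the extreme singular values, we obtain
$$\|w\|\Big/\sum_iw_i\le\mathrm{cond}(\Omega)\,\mathrm{cond}(D)/\sqrt s .$$

The numbers $\Psi(\rho_i)$ are the $s$ smallest of $N$ independent uniform variables. W.h.p. they lie in $[1/(d^2n),\,d^2/n]$. Then $\rho_i\in[\rho_-,\rho_+]$, and (5) gives $(\sigma_i/\sigma_j)^{d-1}\le d^5$. Hence $\mathrm{cond}(D)\to1$ in probability.

The matrix $\Omega$ is distributed as a $(d-1)\times s$ standard Gaussian matrix with normalized columns. With probability at least $1-2e^{-t^2/2}$, all singular values of that Gaussian matrix lie within $\sqrt s+t$ of $\sqrt{d-1}$ [16, Theorem II.13]. Its column norms lie in the same range. Since $\limsup s/d<1$, it follows that $\mathrm{cond}(\Omega)$ is bounded w.h.p. Now apply (9). □

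### 6.5. Theorem 3

Consider the restricted run. Put $R_t=\|r_t\|^2$ and $v_t=r_{t-1}/\|r_{t-1}\|$. Let $a_t$ be the $t$th selected column, signed so that $\rho_t=a_t'v_t>0$. Let $A_t=[a_1,\dots,a_t]$, let $A_t^-$ be its pseudo-inverse, and let $\Pi_t$ be the orthogonal projection on its range. Define
$$\tau^2=\frac{16\log(d\log n)}{d-1}\,(1-\rho_-^2),\qquad\delta=\frac{\tau^2}{\rho_-^2}.$$
Since $\rho_-^2/(1-\rho_-^2)\ge\zeta_-\sim(2/d)\log n$, condition (3) gives $\delta\to0$. Hence $\tau\to0$ as well.

**Lemma 3.** *W.h.p., for all $t\le d$,*
$$\rho_-\le\rho_t\le\rho_+,\qquad\|A_{t-1}^-a_t\|^2\le\tau^2\|A_{t-1}^-\|_F^2,\qquad\|\Pi_{t-1}a_t\|^2\le\tau^2(t-1).$$

*Proof.* The lower bound on $\rho_t$ is (7). Condition on $x$ and on the indices and values of the first $t-1$ selections, and suppose that $\rho_j\ge\rho_-$ for $j<t$. The unselected observations are then independent and uniform on the set of unit vectors $u$ with $|u'v_j|\le\rho_j$ for all $j<t$. This set has uniform measure at least $1-d\Psi(\rho_-)\ge1/2$. So the next selection falls in any given set of uniform measure $\mu$ with probability at most $2n\mu$. In particular, $\rho_t>\rho_+$ has probability at most $2d^{-2}$.

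For $t\ge2$, let $\Phi$ be $A_{t-1}^-$ or $\Pi_{t-1}$. In both cases $\Phi v_t=0$. Write a uniform unit vector as $u=\rho v_t+\sqrt{1-\rho^2}\,\omega$, where $\omega$ is uniform on the sphere of $v_t^\perp$ and independent of $\rho$.

The ratio $\|\Phi\omega\|^2/\|\Phi\|_F^2$ is a convex combination of squared coordinates of $\omega$ in an orthonormal basis. The even moments of a coordinate of $\sqrt{d-1}\,\omega$ are at most the standard Gaussian ones. By Jensen's inequality,
$$E\exp\Big\{\frac{(d-1)\|\Phi\omega\|^2}{4\|\Phi\|_F^2}\Big\}\le\sqrt2 .$$
Markov's inequality now shows that the set $\{u:|u'v_t|\ge\rho_-,\ \|\Phi u\|>\tau\|\Phi\|_F\}$ has measure at most $\sqrt2\,\Psi(\rho_-)(d\log n)^{-4}$. The next selection falls in it with probability $O(d^{-2})$. A union bound over $t$ and the two choices of $\Phi$ finishes the proof. □

*Proof of Theorem 3.* We work on the event of Lemma 3.

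**Step 1: refitting is negligible.** Put $h_t=\|(I-\Pi_{t-1})a_t\|$. Since $v_t$ is orthogonal to the earlier columns, $\rho_t\le h_t\le1$. Define
$$\kappa_t=\rho_t^2/h_t^2\in[\rho_-^2,1],\qquad b_t=\kappa_t\sqrt{R_{t-1}}/\rho_t .$$
The update of the residual is $r_t=r_{t-1}-b_t(I-\Pi_{t-1})a_t$. So step $t$ gives $a_t$ the coefficient $b_t$, and subtracts $b_tA_{t-1}^-a_t$ from the earlier coefficients. Moreover,
$$R_t=(1-\kappa_t)R_{t-1},\qquad\|A_t^-\|_F^2=\|A_{t-1}^-\|_F^2+\frac{1+\|A_{t-1}^-a_t\|^2}{h_t^2},$$
where the second identity follows by block inversion of $A_t'A_t$.

The same factor $h_t^{-2}$ governs both the decay of the residual and the growth of the pseudo-inverse. To use this, put $U_t=1+\tau^2\|A_t^-\|_F^2$, with $U_0=1$. Lemma 3 gives, for $t<d$,
$$U_t\le U_{t-1}(1+\tau^2/h_t^2)\le U_{t-1}(1+\delta\kappa_t)\le U_{t-1}(1-\kappa_t)^{-\delta}.$$
Thus $U_t\le R_t^{-\delta}$ for $t<d$. Consequently $\|A_{t-1}^-a_t\|^2\le R_{t-1}^{-\delta}-1$ for all $t\le d$.

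The function $\phi(R)=\sqrt{(R^{-\delta}-1)/R}$ decreases on $(0,1]$. Index the final coefficients $\beta$ and the weights $w$ in order of selection, and put $b=(b_1,\dots,b_s)$. Since $\kappa_tR_{t-1}=R_{t-1}-R_t$, the triangle inequality gives
$$\rho_-\|\beta-b\|\le\sum_{t\le s}(R_{t-1}-R_t)\,\phi(R_{t-1})\le\int_{R_s}^1\phi\le(1-R_s)\int_0^1\phi .$$
The last integral tends to zero with $\delta$, by dominated convergence. Put $\tilde w_t=b_t\,a_t'x$. Using $|a_t'x|\le\rho_1\le\rho_+$, together with (6) and Lemma 1, we conclude that
$$\|w-\tilde w\|=o(1)\,(1-R_s),\qquad\sum_tw_t=1-R_s. \tag{10}$$

**Step 2: the case $\lambda=1$.** Here $\rho_+\to0$, and
$$\|\tilde w\|^2\le(\rho_+/\rho_-)^2\sum_{t\le s}\kappa_t(R_{t-1}-R_t).$$
If $\tau^2(t-1)\le1/2$, then $h_t^2\ge1/2$ by Lemma 3, so $\kappa_t\le2\rho_+^2$. These indices contribute at most $2\rho_+^2(1-R_s)$ to the sum. This is $o((1-R_s)^2)$, because $s\to\infty$ and
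$$1-R_s\ge1-e^{-s\rho_-^2}\ge\tfrac12\min(1,s\rho_-^2).$$
Any remaining index has $R_{t-1}\le e^{-\rho_-^2(t-1)}\le e^{-1/(2\delta)}$. If such indices occur, they contribute at most $e^{-1/(2\delta)}$ in total, and also $R_s\le e^{-1/(2\delta)}$. Hence $\|\tilde w\|=o(1-R_s)$ in all cases. By (9) and (10), $L\to p$.

**Step 3: the case $\lambda<1$.** Fix $t$. Lemma 3 and (6) give $h_t\to1$, $\kappa_t\to1-\lambda$ and $R_{t-1}\to\lambda^{t-1}$, with the convention $0^0=1$. Also
$$a_t'x=\rho_t\sqrt{R_{t-1}}+(\Pi_{t-1}a_t)'x\to\sqrt{(1-\lambda)\lambda^{t-1}}. \tag{11}$$
Thus $\tilde w_t\to w_t^*:=(1-\lambda)\lambda^{t-1}$. The bound $|\tilde w_t|\le\rho_-^{-1}(1-\rho_-^2)^{(t-1)/2}$ controls the tails uniformly. Setting $w_t=0$ for $t>s$, we get from (10) that
$$\|w-w^*\|\to0,\qquad\sum_t(w_t-w_t^*)=-R_s\to0 .$$

Let $\xi_{t-1}$ be the sign $\chi_i$ of the $t$th selection, and extend the sequence by independent signs for $t>s$. Selection ignores the labels, so these signs are independent of each other and of $w$. The conditional mean and variance of $\sum_t\xi_{t-1}(w_t-w_t^*)$ therefore tend to zero. It follows that
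$$V-(1-\lambda)\sum_{t\ge0}\xi_t\lambda^t\to0\quad\text{in probability.} \tag{12}$$

The series is almost surely nonzero. This is clear for $\lambda=0$. For $\lambda>0$, choose $\ell$ with $\lambda^\ell<1/2$ and condition on the signs whose indices are not multiples of $\ell$. The series is an injective function of the remaining signs, so it has no atoms. Hence $P(g(X)\ne Z)\to F_p(\lambda)$.

It remains to pass to the conditional error. Take a second, independent testing observation $\tilde X$. Fix $T$, with $T=1$ if $\lambda=0$. The first $T$ columns selected for $X$ are independent of $\tilde X$, so their inner products with $\tilde X$ tend to zero in probability. By (11), w.h.p. none of them is among the first $T$ columns selected for $\tilde X$. Disjoint sets of columns have independent signs.

Letting $T\to\infty$ in (12) when $\lambda>0$, we see that the two votes converge jointly to independent copies of the limit. Thus the second moment of $P(g(X)\ne Z\mid\text{data})$ tends to $F_p(\lambda)^2$. Its variance tends to zero, and (2) finishes the proof. □

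### 6.6. Theorem 4

For a set $J$ of nonnegative integers, put
$$W_J(\lambda)=(1-\lambda)\sum_{t\in J}\lambda^t .$$
Let $I=\{t:\xi_t=-1\}$. Then $F_p(\lambda)=P(W_I(\lambda)>1/2)$ for $\lambda<1$.

*Proof of (a).* We have just shown that $P(W_I(\lambda)=1/2)=0$. Dominated convergence therefore gives continuity on $[0,1)$. The variable $W_I(\lambda)$ has mean $p$ and variance $pq(1-\lambda)/(1+\lambda)$, so $F_p(\lambda)\to0$ as $\lambda\to1$. If $\lambda\le1/2$, then $\sum_{t\ge1}\lambda^t\le1$. In that case the series almost surely has the sign of $\xi_0$, and $F_p=p$.

Let $1/2<\lambda<1$. A long enough initial run of negative signs forces $W_I>1/2$, so $F_p>0$. Put $H=W_{I\setminus\{0\}}(\lambda)$. Then
$$F_p=p\,P(H>\lambda-\tfrac12)+q\,P(H>\tfrac12).$$
For fair signs, $H$ is atomless, is symmetric about $\lambda/2$, and has support $[0,\lambda]$. So for fair signs the two probabilities are $1-v$ and $v$, for some $0<v<1/2$.

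We use the following inequality [17, Theorem 2.38]: for a nonempty increasing event $\mathcal E$ depending on finitely many independent Bernoulli($p$) variables, $\log P_p(\mathcal E)/\log p$ is nonincreasing in $p$. It gives $P_p(\mathcal E)\le P_{1/2}(\mathcal E)^\gamma$, where $\gamma=\log_2(1/p)>1$. Our two events are increasing unions of such events. Hence
$$F_p\le p(1-v)^\gamma+qv^\gamma .$$
The right side is strictly convex in $v$, and equals $p$ at both $v=0$ and $v=1/2$. Thus $F_p<p$. □

*Proof of (b).* Call $\lambda\in(1/2,1)$ a *tie* if $W_J(\lambda)=1/2$ for some finite set $J$. We show that $F_p$ moves across a tie in the direction of the slope $\dot W_J=dW_J/d\lambda$, and that both directions occur densely.

**Step 1: a tie determines $J$, and its slope is nonzero.** For nonempty finite $J$, the polynomial $2W_J-1$ has constant term $\pm1$, leading coefficient $-2$, and even coefficients otherwise. Eisenstein's criterion, applied to the reversed polynomial, shows that it is irreducible over $\mathbb Q$. Its roots are therefore simple. Two such polynomials with a common root are proportional. They have the same leading coefficient, so they are equal and come from the same $J$. (Algebraic integers of norm $\pm2$, such as $1/\lambda$ here, were used for Bernoulli convolutions by Garsia [18].)

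**Step 2: ties of each slope are dense in $(1/2,1)$.** Fix $\lambda\in(1/2,1)$ and put $c_t=(1-\lambda)\lambda^t$. Build a possibly infinite set $J$ greedily, starting from $\nu_0=1/2$. If $c_t\le\nu_t$, include $t$ and set $\nu_{t+1}=\nu_t-c_t$. Otherwise set $\nu_{t+1}=\nu_t$.

Let $k\ge1$ be the first omitted index. For $j\le k$ we have $\nu_j=\lambda^j-1/2$. For $j>k$ we have $\nu_j<c_{j-1}$, by induction using $c_{j-1}<2c_j$. Hence $W_J(\lambda)=1/2$ and $\nu_j=\sum_{t\in J,\,t\ge j}c_t$. Differentiating,
$$\lambda\dot W_J(\lambda)=\sum_{t\in J}tc_t-\frac{\lambda}{2(1-\lambda)}=\sum_{j\ge1}\Big(\nu_j-\frac{\lambda^j}2\Big)<-\frac{1-\lambda}2+\frac{\lambda^k(2-3\lambda)}{2(1-\lambda)}\le0 .$$
The last inequality is immediate if $\lambda\ge2/3$. Otherwise it follows from $\lambda^k\le\lambda$ and $(1-\lambda)^2-\lambda(2-3\lambda)=(2\lambda-1)^2$.

So there are $\lambda_1<\lambda<\lambda_2$, arbitrarily close to $\lambda$, with $W_J(\lambda_1)>1/2>W_J(\lambda_2)$. These inequalities persist for a long finite truncation of $J$. By Step 1, the truncation has a tie of negative slope in $(\lambda_1,\lambda_2)$. Truncating the complement of $J$ gives a tie of positive slope.

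**Step 3: few sets are nearly tied.** Suppose that $\lambda\in(1/2,1)$ satisfies one of the following conditions:

- (i) $\lambda^B<1-\lambda$ for a positive integer $B<q/p$;
- (ii) $2\lambda-1<(1-\lambda)\lambda^M$ for a positive integer $M$ with $(M+1)^{1/M}<q/p$.

For every $p<1/2$, condition (ii) holds on some interval $(1/2,\lambda_p)$. Condition (i) gives the explicit value of $\lambda_p$ in the theorem.

Fix $C>0$. Call $J\subset\{0,\dots,k-1\}$ *$k$-close* if $|W_J(\lambda)-1/2|\le C\lambda^k$. We claim that there are constants $C_0$ and $\Gamma<q/p$, independent of $j$ and $k$, such that
$$\#\{k\text{-close sets with }j\text{ elements}\}\le C_0\Gamma^j. \tag{13}$$

Condition (ii) implies $\lambda^2<1-\lambda$, and in that case we set $B=2$. Choose $\varepsilon>0$ with $(1+\varepsilon)\lambda^B<1-\lambda-\varepsilon$. In case (ii), require also that $2\lambda-1+2\varepsilon<(1-\lambda)\lambda^M$. Choose $\ell$ with $C\lambda^\ell\le\varepsilon$. There are at most $2^\ell$ choices for $J\cap[k-\ell,k)$, so it suffices to count the choices below $k-\ell$.

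Call an increasing list of integers below $k-\ell$ *admissible* if it consists of the smallest elements of some $k$-close set. Given such a list, let $\nu$ be $1/2$ minus its total weight $\sum c_t$. If appending $t$ keeps the list admissible, then
$$(1-\lambda-\varepsilon)\lambda^t\le\nu\le(1+\varepsilon)\lambda^t. \tag{14}$$
Indeed, the elements from $t$ onward have total weight between $(1-\lambda)\lambda^t$ and $\lambda^t$, and this weight is within $\varepsilon\lambda^t$ of $\nu$. By (14), the possible values of $t$ lie among $B$ consecutive integers. In case (i), this proves (13) with $\Gamma=B$.

In case (ii), suppose that both $t$ and $t+1$ are possible. A $k$-close set that continues with $t+1$ must contain all of $t+1,\dots,t+M$. Otherwise
$$\nu\le\lambda^{t+1}-(1-\lambda)\lambda^{t+M}+\varepsilon\lambda^t<(1-\lambda-\varepsilon)\lambda^t,$$
contrary to (14) for $t$. So an extension of a given length at most $M$ is determined by the first step, if any, at which it takes the larger of two options. There are at most $M+1$ such extensions. Hence there are at most $(M+1)^{\lceil i/M\rceil}$ admissible lists of length $i$. This proves (13) with $\Gamma=(M+1)^{1/M}$.

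**Step 4: the increment across a tie.** Let $\lambda\in(1/2,\lambda_p)$ be a tie, with finite set $J_0$ and slope $\sigma\ne0$. Near $\lambda$, the series for $\dot W_J$ converge uniformly over all sets $J$. So there are a neighborhood of $\lambda$, a constant $C_1$ and an integer $\ell_0>\max J_0$ such that, on this neighborhood,

- $|\dot W_J|\le C_1$ for every $J$;
- $\dot W_J/\sigma\ge1/2$ whenever $J\cap[0,\ell_0)=J_0$. We call such sets *aligned*.

For large $k$, put $\eta_k=4\lambda^k/|\sigma|$ and
$$\Delta_k=\mathrm{sign}(\sigma)\Big(\mathbf 1\{W_I(\lambda+\eta_k)>\tfrac12\}-\mathbf 1\{W_I(\lambda-\eta_k)>\tfrac12\}\Big).$$
If $I$ is aligned, then $\Delta_k\ge0$. If moreover $I\cap[0,k)=J_0$, then $\Delta_k=1$. This is because $|W_I(\lambda)-1/2|\le\lambda^k$, while $W_I$ changes by at least $2\lambda^k$ on each side of $\lambda$. Finally, if $\Delta_k\ne0$, then $|W_I(\lambda)-1/2|\le C_1\eta_k$. In that case $I\cap[0,k)$ is $k$-close, with $C=1+4C_1/|\sigma|$.

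Let $N_{k,j}$ be the number of $k$-close sets with $j$ elements that are not aligned. Since $P(I\cap[0,k)=J)=q^k(p/q)^{|J|}$, we obtain
$$\mathrm{sign}(\sigma)\big(F_p(\lambda+\eta_k)-F_p(\lambda-\eta_k)\big)=E\Delta_k\ge q^k\Big[(p/q)^{|J_0|}-\sum_{j\ge0}N_{k,j}(p/q)^j\Big]. \tag{15}$$

For each fixed $j$, we have $N_{k,j}=0$ for all large $k$. Otherwise a subsequence of the counted sets would converge elementwise to a set $J$ that has at most $j$ elements, is not aligned, and satisfies $W_J(\lambda)=1/2$. Step 1 would force $J=J_0$, which is aligned.

By (13) and dominated convergence, the sum in (15) tends to zero. So the left side of (15) is positive for all large $k$. By Step 2, every open subinterval of $(1/2,\lambda_p)$ contains both a strict rise and a strict fall of $F_p$. □

### 6.7. Corollary 1 and Corollary 2

*Proof.* Every subsequence has a further subsequence along which $n^{-2/d}$ converges to some $\lambda\in[0,1]$. By Theorems 3 and 4, the limiting error along it equals $p$ exactly when $\lambda=1$. This proves the first assertion of Corollary 1.

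By Lemma 2, the nearest-neighbor rule has limiting expected error $p+(1-2p)p=2p(1-p)$. If $\lambda>1/2$, the limiting error of OMP is smaller, so the two rules cannot agree w.h.p. If $\lambda\le1/2$, then (12) shows that $V$ has the sign of $\xi_0$ w.h.p. This is the sign of the first selected column, which is the nearest neighbor. Corollary 1 follows.

For Corollary 2, Theorem 4 shows that $c\mapsto F_p(c^{-2})$ is nowhere monotone on a subinterval of $(1,\sqrt2)$. Take $k$ disjoint subintervals of it, in increasing order, and choose in them alternately a rising pair and a falling pair of points. Passing to turning points gives $c_0<\dots<c_k$ at which the values strictly alternate. Now apply Theorem 3 at these finitely many sample sizes. □
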